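# When Is Local Approximation Optimal? A Dimension Threshold for Noisy Lattice MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the transitions of a Markov decision process (MDP) are local, the value of a state can be computed from a sub-MDP around it. We determine when this method can be substantially improved. We consider nearest-neighbour MDPs on $\mathbb Z^d$ with horizon $H$, noise along every axis and drift $O(H^{-1/2})$. No smoothness is assumed, and the relevant sub-MDP has order $H^{d/2}$ states. In every dimension $d\ge3$ that exponent is optimal: for each $\eta>0$ there is a constant noise level at which estimating one value requires $H^{d/2-\eta}$ queries. In the plane, at every constant noise level, $(\log H)^{O(\log(1/\epsilon))}$ queries suffice to estimate a value within $\epsilon$, or to compute a decision of an $\epsilon$-optimal policy. We also prove that $(\log H)^{\Omega(\log(1/\epsilon))}$ queries are necessary for value estimation in the plane.

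## 1 Introduction

Many applications of reinforcement learning take place in physical space, where an agent moves only a short distance in each step. It is natural to ask how much this structure reduces the information needed to act well.

Prashant and Easwaran [1] study this question through *local approximation*. They replace the MDP by sub-MDPs supported on balls and combine the local estimates, with the aim of saving a logarithmic factor in the sample complexity. Their motivating environments are the plane, three-dimensional space and lattices. Each sub-MDP is still learned in full, so one value costs at least the volume of a ball.

We ask whether that volume must be paid. Without noise it must, because a valuable reward can be hidden at a single state. Noise prevents the agent from staying at that state, so one might hope that a small sample of the ball determines the value. We show that this hope is correct in the plane and fails almost completely in space.

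| Queries for one value | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Reading the sub-MDP of [1] | $O(H)$ | $O(H^2)$ | $O(H^d)$ |
| Reading a diffusive sub-MDP (Remark 6) | $O(H^{1/2})$ | $O(H)$ | $O(H^{d/2})$ |
| Upper bound **(this work)** | $\epsilon^{-O(1)}$ | $(\log H)^{O(\log(1/\epsilon))}$ | |
| Lower bound **(this work)** | | $(\log H)^{\Omega(\log(1/\epsilon))}$ | $H^{d/2-\eta}$ |

*Table 1. Dependence on the horizon. A query reveals the transition law and reward of one state-action pair.*

### 1.1 Our Contributions

1. **Local approximation has the optimal exponent when $d\ge3$** (Theorem 11). The lower bound holds with zero drift and known rewards, even for distinguishing value at most $0.1$ from value at least $0.9$. The proof builds a fault-tolerant hierarchy through which a sparse hidden set of states controls the agent's motion at every scale.
2. **In the plane the cost is polylogarithmic** (Theorem 15). This holds for values and for near-optimal decisions. It also holds with an ordinary simulator if the drift is known, so far fewer samples are needed than one trajectory contains.
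3. **The planar exponent is optimal up to a constant factor** (Theorem 21).

## 2 Related Works

The minimax cost of learning a tabular MDP from a simulator is proportional to its number of states, up to logarithms [2, 3]. Applied to a sub-MDP, these results pay for every state in it. Sparse sampling [4] avoids the state count but is exponential in the horizon. Continuous-state planning has been studied under regularity assumptions [5, 6, 7], and the effect of noise on planning is the subject of [8]. Local solvers for diagonally dominant linear systems [9] have cost polynomial in the condition number, which plays the role of $H$. We know of no earlier bound for our class that is subpolynomial in $H$ in the plane, or that shows the sub-MDP exponent to be necessary in higher dimensions.

Our proofs draw on several existing ideas.

- Elliptic equations with rough coefficients are known to behave much worse in three dimensions than in two. Examples are due to Safonov [10], Nadirashvili [11], and Le, Sun and Tran [12]. The last of these amplifies second derivatives along rotating axes, as our potential does. Our error suppression follows von Neumann's principle of reliable computation [13].
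- The planar $L^2$ contraction is the Cordes-type argument that Smears and Süli applied to Bellman equations [14]. We evaluate it by a multilevel Picard recursion [15, 16]. Monte Carlo weights for second derivatives appear in [17].
- The planar lower bound uses the correspondence between singular integrals and martingale transforms [18], together with the composition theorem of [19].

Apart from textbook facts, that composition theorem is the only result used without proof. We do not rely on the bounds stated in [1].

## 3 Problem Formalization and Preliminaries

### 3.1 Notation

An MDP has state space $\mathbb Z^d$, $A$ actions, transition operators $P_a$, rewards $r(x,a)\in[0,1]$ and discount factor $\gamma$. Put $H=\gamma/(1-\gamma)$ and assume $H\ge16$.

We normalize values to $[0,1]$. If $T$ is an independent time with $\mathbb P(T=t)=(1-\gamma)\gamma^t$, then $\mathbb ET=H$ and $V^\pi(s)=\mathbb E^\pi_s\, r(X_T,a_T)$. Our accuracy $\epsilon\le1/3$ thus corresponds to $\epsilon/(1-\gamma)$ in [1]. The optimal value satisfies
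$$\max_a\{r-V_*+H(P_a-I)V_*\}=0.\tag{1}$$
We write
$$\delta_i^2u(x)=u(x+e_i)-2u(x)+u(x-e_i),\qquad \partial_iu(x)=\tfrac12\big(u(x+e_i)-u(x-e_i)\big).$$
For a possibly random function on a finite torus, $\|u\|^2$ is the average of $\mathbb E\,u(x)^2$ over all sites. Auxiliary symbols are local to their sections.

### 3.2 Problem Formalization

**Definition 1 (Access).** A *query* at $(x,a)$ returns $P(\cdot\mid x,a)$ and $r(x,a)$. A *simulator call* returns a sampled next state and a reward in $[0,1]$ with mean $r(x,a)$.

A query can simulate a call, so our lower bounds apply to both kinds of access.

**Problem 2.** Given a state $s$, find the least worst-case number of adaptive queries needed to output $\hat V$ with $\mathbb P(|\hat V-V_*(s)|\le\epsilon)\ge2/3$.

This is the statewise criterion of [1]. The median of $O(\log(1/\delta))$ runs has confidence $1-\delta$.

### 3.3 Setting Formalization

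A transition law supported within distance one can be written as
$$P(x\pm e_i\mid x,a)=\alpha_i(x,a)\pm\tfrac12\beta_i(x,a),$$
with the remaining mass at $x$. Then $P_a-I=\sum_i(\alpha_i\delta_i^2+\beta_i\partial_i)$, and $\beta$ is the drift.

**Definition 3 (Noisy lattice MDP).** For $\kappa>0$ and $b\ge1$, the class $\mathcal M_d(\kappa,b)$ consists of these MDPs with $\alpha_i\ge\kappa$ and $|\beta_i|\le b/\sqrt H$ for all $i,x,a$.

This is the scaling obtained by discretizing a controlled diffusion with bounded drift and nondegenerate diagonal covariance [20]. Rewards and coefficients may change arbitrarily from one site to the next.

## 4 Local Approximation of Value Functions

**Definition 4 (Sub-MDP).** Put $R=b/\epsilon$ and $n=\lceil12dR\sqrt H\rceil$. The sub-MDP at $s$ is the box $s+\{-n,\dots,n\}^d$, with outgoing transitions wrapped around to form a torus of side $L=2n+1$.

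**Lemma 5.** Under any policy, the values at $s$ in the MDP and in its sub-MDP differ by at most $\epsilon/4$, whatever the policy does after first leaving the box.

*Proof.* Couple the two walks until they leave the box. Each coordinate is the sum of a drift and a martingale. Doob's inequality gives
$$\mathbb E\max_{t\le T}|X_{t,i}-s_i|\le b\sqrt H+2\,\mathbb E\sqrt T\le3b\sqrt H.$$
The probability of leaving by time $T$ is therefore at most $3db\sqrt H/n\le\epsilon/4$. ∎

**Remark 6 (Cost of local approximation).** Reading and solving the sub-MDP answers Problem 2 with $A(CdR)^dH^{d/2}$ queries. Lemma 5 also turns the hard instances below into finite ones.

## 5 Optimality in Three or More Dimensions

Fix $d\ge3$ and a small $\kappa\le1/(4d)$. *Action $i$* has zero drift, $\alpha_j=\kappa$ for $j\ne i$, and $\alpha_i=\frac12-(d-1)\kappa\ge\frac14$. We specify an MDP by giving each site a nonempty set of *permitted axes*, repeating actions so that $A=d$. In this section the sites are $(\mathbb Z+\frac12)^d$, so no site lies on the boundary of a cube with integer corners.

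Under any policy, $X_t$ and $|X_t-X_0|^2-t$ are martingales. The walk therefore leaves a cube of side $\ell$ in expected time at most $d\ell^2$. Call a step along an axis other than the chosen one a *slip*. The sum of the slips is also a martingale, so Doob's inequality gives
$$\mathbb P\big(\text{the slips in some time interval before exit sum to length}>\varrho\ell\big)\le8d^2\kappa/\varrho^2.\tag{2}$$

### 5.1 Bridges

The constants $\Gamma,K,\theta$ below will depend only on $d$.

**Definition 7 (Bridge).** Let $\ell$ be a multiple of $10$. The *body* of the cube $(-\ell/2,\ell/2)^d$ is $(-0.4\ell,0.4\ell)^d$. A *bridge* assigns permitted axes to the sites of the body. Put
$$q(x)=\begin{cases}(\Gamma,-1,0,\dots,0)&\text{if }|x_1|<0.1\ell,\\(-1,-1,0,\dots,0)&\text{otherwise.}\end{cases}$$

- The bridge is *closed* if there is a function $\Psi$ with $|\Psi|\le\ell^2$, vanishing outside the body and on its outermost layer of sites, such that $\sum_i\alpha_i(q_i+\delta_i^2\Psi)\le0$ for every permitted action at every site of the body.
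- The bridge is *open* if the following holds in every surrounding environment that permits axis 1 at the sites of the cube with $|x_1|>0.4\ell$. From every site of the cube with $|x_j|\le\ell/(10K)$ for all $j\ge2$, some policy exits the cube through a face normal to axis 1 with probability at least $1-\theta$.

In a closed bridge, progress along axis 1 forces a large displacement along axis 2. We will build a bridge from order $M^d$ kinds of smaller bridges while increasing the side by a factor of only $O(M)$. It will be closed if all kinds are closed, and open if any one kind is open.

### 5.2 The Recursive Construction

The large bridge contains thin *ladders*, along which axis 1 is permitted except at periodically placed breaks. The breaks on neighbouring ladders are staggered. Smaller bridges, rotated to point along axis 3, allow the agent to change ladders.

Measure length in units of $\ell/(10K)$, so that the cube is $(-5K,5K)^d$, and put $I=[-3K,3K]^d$. Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. Fix smooth functions as follows.

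- $p$ is 1-periodic, with $p''(t)=-1$ when $\langle t\rangle\ge0.05$.
- $s$ satisfies $s(y+1)=s(y)+1$, with $s(y)=0$ for $|y|\le0.45$.
- $\chi$ is 1-periodic, equal to $0$ for $\langle y\rangle\le0.05$ and to $1$ for $\langle y\rangle\ge0.1$.
- $f(y,z)=2\chi(y)p(z)+C_1p(y+\frac12)$, with $C_1$ so large that $f_{yy}\le-2$ when $\langle y\rangle\le0.45$.
- $\zeta,\zeta_1,\xi$ take values in $[0,1]$. The function $\zeta$ equals $1$ on $[-3,3]^d$ and is supported in $[-3.5,3.5]^d$. The function $\zeta_1$ equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. The function $\xi$ is 1-periodic, equal to $0$ for $\langle t\rangle\le0.1$ and to $1$ for $\langle t\rangle\ge0.4$.

Set
$$\Gamma=\max(10^6d,\,2+\max f_{yy}),\qquad g(t,y)=9(\Gamma+1)\,p\Big(\frac{t-s(y)}3+\frac12\Big),\qquad\lambda=1+\max|g_{yy}|.$$
For an integer $M$, write $y=Mx_3$ and $z=Mx_1$. With constants $\sigma$ and $B$ chosen in the next lemma, define
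$$\Theta(x)=\zeta_1(x_1/K)\,g(x_1,y)+\lambda f(y,z),\qquad\psi(x)=\zeta(x/K)\big(\xi(x_2/B)\Theta(x)-\sigma|x|^2\big).$$
Let $c_i=q_i+\psi_{x_ix_i}$.

The *rest zone* is the set where $\operatorname{dist}(x_2,B\mathbb Z)\le2$. The *work zone* is the set where $\operatorname{dist}(x_2,\frac B2+B\mathbb Z)\le2$. For $m\in\mathbb Z$, *ladder $m$* is the part of the work zone where $|y-m|\le0.05$ and $|x_j|\le3K$ for all $j\ge2$.

**Lemma 8.** There are $\sigma\in(0,\frac14]$, an even $B\ge20$ and an integer $K\ge10B$, depending only on $d$, such that for all large $M$:

(a) $c_2\le-\frac12$ everywhere, and $c_j=-2\sigma$ on $I$ for $j\ge4$.

(b) In the rest zone, $c_3=-2\sigma$ on $I$, and $c_1\le-\frac12$ when $|x_1|>K$.

(c) On ladder $m$, $c_1\le-\frac12$ if $|x_1|\ge2K$ or $\operatorname{dist}(x_1,m+3\mathbb Z)\le1.35$.

(d) In the part of the work zone inside $I$, $c_3\le(\Gamma-1)\lambda M^2$. There we also have $c_3\le-2\lambda M^2$ if $\langle y\rangle\le0.45$, and $c_1\le-\frac32\lambda M^2$ if $\langle y\rangle,\langle z\rangle\ge0.1$.

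(e) $|\psi|+\lambda\le100K^2$.

*Proof.* The second derivatives of $\zeta(x/K)|x|^2$ are bounded independently of $K$. Choose $\sigma\le1/(4d)$ so that this term contributes at most $1/8$ to each $c_i$.

The function $\Theta$ depends only on $x_1,x_3$ and is bounded independently of $B,K,M$. Its contribution to $c_2$ is therefore $O(B^{-2})$, which gives (a) for large $B$. In the rest zone $\xi=0$, which gives (b).

On ladder $m$ we have $\xi=1$ and $s(y)=m$, and $f$ does not depend on $z$. Hence
$$c_1\le q_1+(\Gamma+1)\,\zeta_1(x_1/K)\,p''\Big(\frac{x_1-m}3+\frac12\Big)+\frac18+O(1/K).$$
In the two cases of (c), respectively $\zeta_1=0$ and $p''=-1$. Also $\zeta_1=1$ wherever $q_1=\Gamma$. This proves (c) for large $K$, and (e) holds for large $K$ as well.

In the region of (d),
$$c_3=M^2(\zeta_1g_{yy}+\lambda f_{yy})-2\sigma,\qquad c_1=\lambda M^2f_{zz}+O(1).$$
Here $g_{yy}=0$ when $\langle y\rangle\le0.45$, and $f_{zz}=-2$ when $\langle y\rangle,\langle z\rangle\ge0.1$. ∎

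Choose an integer $N\ge10$ so large that
$$\big(1-(40K)^{-10K}\big)^{\lfloor N/(10K)\rfloor}\le\theta/3,\qquad\text{where }\theta=\frac1{3N^2}.\tag{3}$$
Put $D=10N$. These constants are still independent of $M$. Now let $M$ be a large multiple of $12D$, and set
$$\nu=\Big(\frac M{2D}\Big)^d,\qquad\ell_n=(10KM)^n\ell_0.$$
Finally, take any sufficiently large multiple $\ell_0$ of $10$ and any sufficiently small $\kappa$. Both thresholds depend only on $d$ and $M$.

A *level-$n$ bridge* has side $\ell_n$ and is determined by $\nu^n$ bits.

**Level 0.** Axis 2 is permitted throughout the body. Axis 1 is permitted there if the bit is $1$.

**Level $n\ge1$.** Split the bits into $\nu$ groups. Partition $\frac B2e_2+[-\frac14,\frac14]^d$ into $\nu$ cubic *blocks* of side $D/M$, one for each group. Repeat the blocks under translation by $\mathbb Z\times B\mathbb Z\times\mathbb Z^{d-2}$.

Tile each block contained in $I$ by cubes of side $1/M$. In each such cube place the level-$(n-1)$ bridge of the block's group, called a *child*. The child's axes $1,2,3$ point along the parent's axes $3,1,2$, and its other axes are unchanged.

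At all sites of the parent's body outside the children's bodies, permit exactly the axes $i$ with $c_i\le-2\sigma$. By Lemma 8(a), these include axis 2.

By induction, the permitted set at each site depends on at most one bit, whose index is determined by the site.

**Lemma 9.** If all bits are zero, the bridge is closed.

*Proof.* At level 0 take $\Psi=0$, which works when $\Gamma\kappa\le1/4$.

At level $n$, let $u=M\ell_{n-1}$ be the number of sites per unit length, and put $\Psi_0(x)=u^2\psi(x/u)$ in lattice coordinates. For large $\ell_0$, the quantity $q_i+\delta_i^2\Psi_0$ is within $\sigma$ of $c_i$. Define
$$\Psi=\Psi_0+\lambda M^2\sum_{\text{children}}\Psi_{\text{child}}.$$
This has the required support, and $|\Psi|\le u^2(\max|\psi|+\lambda)\le\ell_n^2$ by Lemma 8(e).

Outside the children's bodies, their second differences vanish. For a permitted action, the sum in Definition 7 is then at most $-\sigma/4+d\kappa(\max_i\|c_i\|_\infty+\sigma)$, which is negative for small $\kappa$.

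Inside a child's body, Lemma 8(a) and (d) give
$$q_i+\delta_i^2\Psi_0\le\lambda M^2q_i^{\text{child}}\quad\text{for every }i,$$
where $q^{\text{child}}$ is written in the parent's axes. The child's own inequality completes the proof. ∎

**Lemma 10.** If some bit is one, the bridge is open.

*Proof.* At level 0, play action 1 and apply (2).

At level $n$, fix a group containing a one. Its children are open by induction, and Lemma 8(d) permits the axis that Definition 7 requires at their ends. Let $v$ be the centre of the group's original block. Then $|v_1|\le1/4$ and $Mv_3\in\mathbb Z$.

Put $\omega=1/(100KM)$, and take $\ell_0$ so large that the lattice spacing is at most $\omega/3$. Declare an *accident* as soon as the slips in some time interval sum to length more than $\omega/3$. By (2), an accident occurs before exit with probability at most $\theta/3$ when $\kappa$ is small. After an accident the policy is arbitrary. Statements about positions below apply before any accident.

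To *run axis $i$ to a set* means to play action $i$ until $x_i$ is within one lattice step of that set.

**The policy.** The start lies in the rest zone. If $|x_1|>2K$, play action 1 until $|x_1|\le2K$ or the walk exits, as permitted by Lemma 8(b). Then perform a reset.

*Reset.*

1. Run axis 2 to $B\mathbb Z$, using arbitrary permitted actions while inside children's bodies. The projections of these bodies along axis 2 either coincide or are separated by gaps of at least $0.2/M$. Slips cannot cross such gaps, so every other coordinate changes by at most $1/M$.
2. Let $k$ be the integer nearest to $x_1-v_1$, and choose $m\equiv k\pmod3$ with $|m-Mv_3|\le1$. Run axis 3 to $m/M+\mathbb Z$, and each axis $j\ge4$ to $v_j+\mathbb Z$. These moves are permitted by Lemma 8(a) and (b).
3. Run axis 2 to $v_2+B\mathbb Z$. This meets no child's body, because $y$ is close to an integer.

Since $3\mid M$, the walk is now on a ladder whose index is congruent to $k$ modulo 3. The policy continues in *rounds*, each of one of two kinds according to the current ladder index $m$.

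*Climb, if $m\equiv k\pmod 3$.* Run axis 1 to $\{v_1+k-1,\,v_1+k+1\}$ and update $k$ to match the target reached. If the upper target is at least $2K$, replace it by exit through $x_1=5K$. Treat a lower target at most $-2K$ symmetrically. Lemma 8(c) permits the whole move.

*Switch, otherwise.* Run each axis $i\ne3$ to $(\mathbb Z+\frac12)/M$. Axis 1 is permitted on every ladder here, because $\langle x_1\rangle\le1/4$ inside a block. Next run axis 3 to $|y-m|=0.05$, as permitted by Lemma 8(d). The walk is now within $\omega$ of the central line of an open child in each transverse coordinate. Follow that child's policy until the walk leaves its cube. An exit along the parent's axis 3 lands on a ladder. Any other exit is a *fault* and is followed by a reset.

The policy gives up at the second fault or after $N$ rounds.

**The required children are present.** A switch changes each coordinate by at most $2/M$, while a block has half-width $5N/M$. A reset centres all coordinates except $x_1$, up to an error of $2/M$, and the following climb centres $x_1$. Thus every switch takes place in a translate of the chosen block. There are at most two resets, so $|x_j|\le4B+3\le K$ for $j\ge2$. All switches have $|x_1|\le2K+2$. These blocks therefore lie in $I$.

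**The failure probability.** Given the past, each switch faults with probability at most $\theta$. The probability of two faults in $N$ rounds is at most $N^2\theta^2=\theta/3$.

Call a round *favourable* if it is a climb ending at its upper target, a switch ending on a ladder congruent to $k$, or a round containing an accident. A climb starts at least $1/3$ above its lower target, in an interval of length at most $10K$. By optional stopping, it is favourable with probability at least $1/(40K)$.

In a switch, one of the two neighbouring ladders has the right index. The walk enters the child on that side with probability at least $1/3$. Optional stopping for $y$ then shows that it reaches the far face with probability at least $0.04-\theta\ge0.03$.

Every round is thus favourable with conditional probability at least $1/(40K)$. Any $10K$ consecutive favourable rounds produce an exit along axis 1 or an accident. By (3), the probability of running out of rounds is at most $\theta/3$. The three failure probabilities sum to at most $\theta$. ∎

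### 5.3 The Lower Bound

**Theorem 11 (Main result for $d\ge3$).** For every $d\ge3$ and $\eta>0$ there is $\kappa>0$ such that, for all sufficiently large $H$, estimating $V_*(s)$ within $1/3$ on $\mathcal M_d(\kappa,1)$ requires at least $H^{d/2-\eta}$ queries. This holds with $d$ actions, zero drift and a known reward function.

*Proof.* Since $D$ and $K$ do not depend on $M$, we can choose $M$ with $\log\nu/\log(10KM)\ge d-\eta$. This fixes $\kappa$ and the least admissible value of $\ell_0$. Take $n$ as large as possible, and then $\ell_0$ as large as possible, subject to $100d\,\ell_n^2\le H$. With $\ell=\ell_n$ we obtain, for large $H$,
$$100d\,\ell^2\le H\le400d\,\ell^2,\qquad\nu^n\ge3H^{d/2-\eta}.$$

Place one level-$n$ bridge at the origin. Outside its body, permit axis 2 everywhere and axis 1 where $|x_1|>0.4\ell$. Give reward one where $|x_1|>0.4\ell$ and zero elsewhere. Let $s=(\frac12,\dots,\frac12)$.

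*Some bit is one.* Follow the policy of Lemma 10 and then play action 2 forever. The exit occurs after time $T$ with probability at most $(1-\gamma)d\ell^2\le0.01$. By Chebyshev's inequality, later slips move $x_1$ by $0.1\ell$ with probability at most $200\kappa H/\ell^2$, which is at most $0.01$ for small $\kappa$. Thus $V_*(s)\ge0.98-\theta\ge0.9$.

*All bits are zero.* Let $U$ be the even function with $U(\pm\frac12)=0$, with $\delta^2U=q_1$ for $|x_1|<0.4\ell$, and with $\delta^2U=0$ elsewhere. Beyond $0.1\ell$ its slope is at least $(0.1\Gamma-0.3)\ell$. Hence $U\ge0$ everywhere, and $U\ge\Gamma\ell^2/50$ at rewarding sites.

Evaluated along the walk,
$$U(x_1)-\tfrac12\big(x_2-\tfrac12\big)^2+\Psi(x)$$
is a supermartingale under every policy. Inside the body this is Lemma 9. Outside, the expected increment is at most $\Gamma\kappa-\frac14$ for action 2 and equals $-\kappa$ for action 1. It follows that
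$$\mathbb E\,U(X_{T,1})\le H/2+2\ell^2\le202d\,\ell^2,$$
so $V_*(s)\le10100\,d/\Gamma\le0.1$.

A successful algorithm therefore distinguishes the zero string from every string with a single one. Each query reads at most one bit. On the zero string, every bit must be read with probability at least $1/3$, so at least $\nu^n/3$ queries are needed. ∎

## 6 The Planar Algorithm

Let $d\in\{1,2\}$ and assume without loss of generality that $\kappa\le1/8$. We work on the torus of Definition 4 and write $V$ for its optimal value. Constants $C$ depend only on $\kappa$, and *polynomial* means at most $R^C$.

### 6.1 The Contraction

Define
$$\Delta=H\sum_i\delta_i^2,\qquad\Box=H(\delta_1^2-\delta_2^2),\qquad\nabla_i=\sqrt H\,\partial_i,$$
$$\bar\alpha=\frac1d\sum_i\alpha_i,\qquad\vartheta=\frac{\alpha_1-\alpha_2}{\alpha_1+\alpha_2},\qquad\mu=\sqrt H\,\beta.$$
When $d=1$, set $\Box=0$ and $\vartheta=0$. Then
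$$H(P_a-I)=\bar\alpha(\Delta+\vartheta\Box)+\mu\cdot\nabla,\qquad|\vartheta|\le1-4\kappa.\tag{4}$$
The dimension enters through (4): after division by $\bar\alpha$, the unknown second-order term is strictly dominated by the known Laplacian.

Put $\Lambda=16b^2/\kappa^4$ and $G=(\Lambda-\Delta)^{-1}$. We identify a convolution operator with its kernel, and write $|\cdot|_1$ for the kernel's absolute sum.

**Lemma 12.**

(a) $\|\Box Gw\|\le\|w\|$.

(b) $|G|_1=1/\Lambda$, $\ |\nabla_iG|_1\le2/\sqrt\Lambda$, and $|\Box G|_1\le C\log H$.

(c) $\|Gw\|_\infty\le CR^2\|w\|$, and $|Gw(x)-Gw(x')|\le CR^2(|x-x'|/L)^{1/2}\|w\|$.

(d) $0\le G(z)\le CR^2L^{-d}(\log L)^{d-1}$.

*Proof.* At frequency $k\in\{-n,\dots,n\}^d$, the operator $-H\delta_i^2$ has eigenvalue $4H\sin^2(\pi k_i/L)\ge16Hk_i^2/L^2$. These eigenvalues are nonnegative, which gives (a).

For $k\ne0$, the multiplier of $G$ is at most $CR^2|k|^{-2}$. Summing over $k$ gives the upper bound in (d). Part (c) follows from Cauchy–Schwarz, the inequality $|e^{it}-1|^2\le2|t|$, and the convergence of $\sum_{k\ne0}|k|^{-3}$.

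For (b) and the positivity of $G$, write
$$G=H^{-1}\int_0^\infty e^{-\Lambda t/H}\prod_ie^{t\delta_i^2}\,dt.$$
The kernel of $e^{t\delta_i^2}$ is the law of $N-N'$, where $N,N'$ are independent Poisson variables of mean $t$. We use the identity $\mathbb E[(N/t-1)u(N)]=\mathbb E[u(N+1)-u(N)]$. It shows that applying $\partial_i$ inserts the weight $(N-N')/(2t)$, and applying $\delta_i^2$ inserts the weight $-(N/t-1)(N'/t-1)$. Therefore
$$|\partial_ie^{t\delta_i^2}|_1\le(2t)^{-1/2},\qquad|\delta_i^2e^{t\delta_i^2}|_1\le\min(4,1/t).$$
Integration gives (b). ∎

For a vector field $Z=(Z^0,\dots,Z^d)$, put
$$[Z]=(1-2\kappa)\|Z^0\|+\frac b\kappa\sum_{i\ge1}\|Z^i\|.$$
Let $\mathbf Kw=(\Box Gw,\nabla_1Gw,\dots,\nabla_dGw)$. For a function $U$ with values in $[0,1]$, define pointwise
$$f_a^U(Z)=\vartheta Z^0+\frac{r-U+\sum_i\mu_iZ^i}{\bar\alpha}+\Lambda U,\qquad F_U=\max_af_a^U.$$
By (4) and Lemma 12,
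$$\|F_U(Z)-F_U(Z')\|\le[Z-Z'],\qquad[\mathbf Kw]\le(1-\kappa)\|w\|.\tag{5}$$

**Lemma 13.** The equation $w=F_U(\mathbf Kw)$ has a unique solution $w_U$, and $\|w_U\|\le E:=2\Lambda/\kappa$. Moreover $Gw_V=V$, and
$$\|w_U-w_V\|\le\frac\Lambda\kappa\|U-V\|_\infty,\qquad\|Gw_U-V\|_\infty\le\Big(1-\frac1\Lambda\Big)\|U-V\|_\infty.$$

*Proof.* Existence, uniqueness and the two $L^2$ bounds follow from (5), since $|F_U(0)|\le2\Lambda$ and $|F_U-F_V|\le\Lambda|U-V|$.

By (4), the equation for $u=Gw_U$ is equivalent to
$$\Lambda u=\max_a\Big\{\frac{r+H(P_a-I)u}{\bar\alpha}+\Big(\Lambda-\frac1{\bar\alpha}\Big)U\Big\}.$$
By (1), this holds for $u=U=V$, because dividing each term by a positive number preserves a maximum of zero.

At a maximum point of $u-V$ we have $(P_a-I)(u-V)\le0$ for every $a$. Also $0\le\Lambda-1/\bar\alpha\le\Lambda-1$. Subtracting the two equations at that point gives $\Lambda\max(u-V)\le(\Lambda-1)\|U-V\|_\infty$. A minimum point is treated in the same way. ∎

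### 6.2 The Sampling Procedure

With queries, evaluating $F_U$ at a site costs $A$, and we put $\hat F_U=F_U$.

With a simulator, each evaluation draws $n_0$ fresh samples per action and substitutes empirical coefficients, using the true drift if it is known. We project the estimates onto the constraints $\alpha_i\ge\kappa$, $\sum_i\alpha_i\le\frac12$ and $|\mu_i|\le b$. The resulting $\hat F_U$ has the same pointwise Lipschitz bound as $F_U$.

By Hoeffding's inequality, the largest coefficient error over all actions has mean square $O(\log(2A)/n_0)$ if the drift is known, and $O(H\log(2A)/n_0)$ otherwise. The function $f_a^U(Z)$ is $Cb(1+|Z|)$-Lipschitz in the coefficients. Consequently
$$e_{\rm s}:=\Big\|\max_a\big|\hat f_a^U(\mathbf Kw_U)-f_a^U(\mathbf Kw_U)\big|\Big\|$$
can be made smaller than any prescribed inverse polynomial. It suffices to take $n_0=R^C\log(2A)$ with known drift, and $H$ times this number otherwise.

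Given a kernel $k$ and a randomized procedure $Y$, let $\hat k_q[Y](x)$ be the average of $q$ independent copies of
$$|k|_1\operatorname{sgn}(k(z))\,Y(x-z),\qquad z\sim|k|/|k|_1.$$
A zero kernel gives zero. This estimator has mean $k*\mathbb EY$. Averaging its variance over $x$ gives
$$\|\hat k_q[Y]-k*\mathbb EY\|\le|k|_1\|Y\|/\sqrt q.\tag{6}$$
Define $\hat{\mathbf K}_q$ componentwise. Starting from $W_0=0$ and $Z_0=0$, set
$$Z_j(x)=\sum_{l=1}^j\hat{\mathbf K}_{m^{j-l+1}}[W_l-W_{l-1}](x),\qquad W_{j+1}(x)=\hat F_U(Z_j)(x).\tag{7}$$
Every recursive call uses fresh randomness. Here $m=\lceil32B/\kappa\rceil^2$ and $B=1+|\Box G|_1$.

**Lemma 14.** Let $\rho=1-\kappa/2$, and suppose $e_{\rm s}\le\kappa E\rho^J/4$. Then both $\|W_J-w_U\|$ and $[Z_{J-1}-\mathbf Kw_U]$ are at most $E\rho^J$. Computing $W_J(x)$ uses at most $(8m)^J$ evaluations of $\hat F_U$.

*Proof.* Put $e_j=\|W_j-w_U\|$, so that $e_0\le E$. The means in (7) telescope to $\mathbb EZ_j=\mathbf K\,\mathbb EW_j$. From (5) and (6),
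$$[Z_j-\mathbf Kw_U]\le(1-\kappa)e_j+B\sum_{l=1}^jm^{-(j-l+1)/2}(e_l+e_{l-1}),$$
and $e_{j+1}\le[Z_j-\mathbf Kw_U]+e_{\rm s}$.

Suppose $e_l\le E\rho^l$ for all $l\le j<J$. The second term on the right is then at most
$$2BE\rho^j\sum_{i\ge1}(\rho\sqrt m)^{-i}\le\kappa E\rho^j/4.$$
Both error bounds follow by induction.

The costs satisfy $t_0=0$ and $t_{j+1}\le1+3\sum_{l=1}^jm^{j-l+1}(t_l+t_{l-1})$. Induction gives $t_j\le(8m)^j$. ∎

### 6.3 Values and Decisions

Let $\eta=R^{-C'}$ for a sufficiently large constant $C'$.

**Algorithm.**

1. Partition the torus into polynomially many rectangles, small enough that $V$ varies by at most $\eta$ on each. Lemmas 12(c) and 13 give the required size without any knowledge of $V$. Set $U=0$.
2. Repeat $\lceil\Lambda\log(1/\eta)\rceil$ times. At one point $x$ of each rectangle, compute $\hat G_q[W_J](x)$ using the current $U$. Clip these estimates to $[0,1]$ and make them the new piecewise constant $U$.
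3. Output $U(s)$.
4. To act at a state $x$ of the box, compute a fresh $Z_{J-1}(x)$ and choose an action maximizing $\hat f_a^U(Z_{J-1})(x)$.

**Theorem 15 (Main result for $d\le2$).** On $\mathcal M_2(\kappa,b)$, Problem 2 can be solved with
$$Q=A\,(\log H)^{C\log(b/\epsilon)}$$
queries, where $C$ depends only on $\kappa$. There is also a randomized policy that remembers its initial state, makes at most $Q$ queries per decision, and has expected value at least $V_*-\epsilon$ from every initial state.

With a simulator, $Q\log(2A)$ calls suffice if the drift is known, and $HQ\log(2A)$ suffice otherwise. On $\mathcal M_1(\kappa,b)$ the same statements hold with $Q=A(b/\epsilon)^C$.

*Proof.* By Lemma 12(c) and (d), the estimate $\hat G_q[W_J](x)$ of $Gw_U(x)$ has bias at most $CR^2E\rho^J$ and variance at most $CR^2E^2(\log L)^{d-1}/q$.

Take $J=O(\log R)$ and $q=R^C(\log L)^{d-1}$. Conditional on the current $U$, apply Chebyshev's inequality to each estimate. A union bound shows that all the polynomially many estimates are within $\eta$, except with probability $\epsilon/4$. On this event, Lemma 13 shows that each iteration replaces an error $e=\|U-V\|_\infty$ by at most $(1-1/\Lambda)e+2\eta$. The final error is at most $3\Lambda\eta$, and Lemma 5 gives the value guarantee.

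We have $m=O(\log^2H)$ for $d=2$ and $m=O(1)$ for $d=1$. Lemma 14 therefore gives the stated costs.

For the policy, fix a successful $U$. Step 4 defines a stationary randomized policy $\pi$ on the torus. Let $g(x)\ge0$ be the expected shortfall of $f_a^V(\mathbf Kw_V)(x)$ from its maximum, when $a$ is drawn from $\pi$. The shortfall is at most twice the largest error in the estimated action scores. By Lemmas 13 and 14, $\|g\|\le C\Lambda^2\eta$.

The shortfall of action $a$ equals $\big(V-r-H(P_a-I)V\big)/\bar\alpha$, and $\bar\alpha\le1$. Hence $V-V^\pi\le\mathcal Rg$, where
$$\mathcal R=\big(I-H(P_\pi-I)\big)^{-1}=(1-\gamma)(I-\gamma P_\pi)^{-1}$$
is a stochastic matrix.

It remains to bound $\mathcal Rg$ at every state. The averaged coefficients of $P_\pi$ satisfy Definition 3. Using these coefficients and (5), solve
$$w=\vartheta\Box Gw+(\mu\cdot\nabla Gw+g)/\bar\alpha.$$
The solution has $\|w\|\le\|g\|/\kappa^2$. The function $v=Gw$ satisfies $\Lambda\bar\alpha v-H(P_\pi-I)v=g$, so $\mathcal Rg=v+\mathcal R\big((\Lambda\bar\alpha-1)v\big)$. Lemma 12(c) now gives
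$$\|\mathcal Rg\|_\infty\le C\Lambda R^2\|g\|\le\epsilon/4.$$
The failure event costs another $\epsilon/4$, and two applications of Lemma 5 cost $\epsilon/2$. ∎

**Remark 16.** With unknown drift, the factor $H$ in the simulator bound is necessary. Take one action, $\alpha_i=1/(2d)$, reward $\mathbf 1\{x_1>0\}$ and constant drift $\pm H^{-1/2}e_1$. By the central limit theorem, the two values at the origin differ by a constant. One simulator call has Kullback–Leibler divergence $O(1/H)$ between the two models, so $\Omega(H)$ calls are needed.

## 7 A Matching Bound in the Plane

Take zero drift and two actions, with $\alpha=(\frac38,\frac18)$ and $\alpha=(\frac18,\frac38)$. Only the reward $r(x)\in\{0,1\}$ is unknown. It is periodic with period $L\le\sqrt H$.

Put $w=V_*-\Delta V_*/4$ and $\mathcal K=-\Box(4-\Delta)^{-1}$. Equation (1) becomes
$$w=r+\tfrac12|\mathcal Kw|.\tag{8}$$
The Fourier calculation of Lemma 12 shows that $\mathcal K$ has operator norm at most one, so $\|w\|\le2$. It also shows that $V_*(0)$ is within $O(L^2/H)$ of the mean of $w$.

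Let $L=M^{3N}$. Divide the torus recursively for $N$ generations, splitting each square *cell* into $M^3\times M^3$ children. Each cell has a *type* $\tau\in\{0,1\}$. Its child $(i,j)$, indexed from zero, has *colour* $\lfloor i/M\rfloor\bmod M$ if $\tau=1$, and $\lfloor(i+j)/M\rfloor\bmod M$ if $\tau=0$. All colours are equally frequent.

**Lemma 17.** Suppose that on every cell of one generation, $f$ has mean zero and depends only on the child's colour. Then $\|\mathcal Kf-\tau f\|\le CM^{-1/2}\|f\|$.

*Proof.* Consider a cell of side $\ell$ in local coordinates. Put $P=\ell/M$ and $v=(1,1-\tau)$. Let $h(t)$ be the value of $f$ on colour $\lfloor tM/P\rfloor\bmod M$. Then $h$ is $P$-periodic with mean zero.

We have $f(x)=h(v\cdot x)$, except possibly on children with $i+j\equiv-1\pmod M$. These form a fraction $1/M$ of each colour, and on them only the next colour can be substituted. The mean square difference is thus at most $4\|h\|^2/M$.

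Solve $-|v|^2\delta^2\phi=h$ with $\phi$ periodic and of mean zero. Then $\phi=O(P^2\|h\|)$, and its first differences are $O(P\|h\|)$. Multiply $\phi(v\cdot x)$ by a cutoff that vanishes on the two outer layers of the cell, equals one beyond distance $P$ from the boundary, and has first and second differences $O(1/P)$ and $O(1/P^2)$. Summing over cells gives a function $u$.

The cutoff matters only on a strip of width $2P$. This strip has relative area $O(1/M)$ and is a union of full periods. On it, the second differences of $u$ are $O(|h(v\cdot x)|+\|h\|)$. Since $P^2/H\le M^{-2}$, we obtain
$$(4/H-\delta_1^2-\delta_2^2)u=f+e,\qquad-(\delta_1^2-\delta_2^2)u=\tau f+e',$$
with $\|e\|,\|e'\|\le CM^{-1/2}\|f\|$. Thus $\mathcal K(f+e)=\tau f+e'$, and the lemma follows. ∎

We now attach a $\frac12$-Lipschitz function $\Phi$ to each cell. For a single site, $\Phi(y)=r+|y|/2$. Suppose all children of colour $c$ have the same function $\Phi_c$, as they will in our construction. Given $y$, define $\Phi(y)$ and numbers $y_c$ by
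$$\Phi(y)=\operatorname{avg}_c\Phi_c(y_c),\qquad y_c=y+\tau\big(\Phi_c(y_c)-\Phi(y)\big).\tag{9}$$

For $\tau=0$ this is plain averaging. For $\tau=1$ it says that the $y_c$ have mean $y$ and that $y_c-\Phi_c(y_c)$ is independent of $c$. Each map $t\mapsto t-\Phi_c(t)$ is an increasing bijection. Hence the solution exists and is unique, and every $y_c$ increases with $y$. It follows that $\Phi$ is again $\frac12$-Lipschitz.

**Lemma 18.** $|V_*(0)-\Phi_{\rm root}(0)|\le C(NM^{-1/2}+L^2/H)$.

*Proof.* Start with $y=0$ at the root and apply (9) down to the sites. This gives functions $y$ and $w^\circ=r+|y|/2$ of the form
$$w^\circ=\Phi_{\rm root}(0)+\sum_{n<N}f_n,\qquad y=\sum_{n<N}\tau_nf_n.$$
Here $\tau_n$ is the type in generation $n$, and the $f_n$ are martingale differences to which Lemma 17 applies.

Orthogonality gives $\|y\|\le\|w^\circ\|$, and hence $\|w^\circ\|\le2$. Lemma 17 gives $\|\mathcal Kw^\circ-y\|\le CNM^{-1/2}$. The contraction in (8) then gives $\|w-w^\circ\|\le CNM^{-1/2}$. Taking means completes the proof. ∎

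Fix an integer $j$ with $8j\mid M$. A *level-0 pattern* with bit $\iota$ is a site of reward $\iota$. A *level-$k$ pattern* with bit $\iota$ is any cell built as follows.

1. The first $j^2$ generations have type $\iota$. In each of their cells, half the colours receive sign $+1$ and half receive $-1$. A resulting cell whose signs sum to $\Sigma$ receives the number $p=\frac12+\frac14\operatorname{clip}_{[-1,1]}(\Sigma/j)$.
2. The next generation has type 0. In each cell, $pM$ colours receive bit one and the rest receive bit zero.
3. One further generation has type 0. In each cell, the first $M/4$ colours are filled with identical copies of a level-$(k-1)$ pattern having that cell's bit. The remaining children have zero reward and type 0 throughout.

By induction, the function $\Phi_{k,\iota}$ of a pattern depends only on $k$ and $\iota$.

**Lemma 19.** $\eta_k:=\Phi_{k,1}(0)-\Phi_{k,0}(0)\ge1024^{-k}$.

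*Proof.* We have $\eta_0=1$. A cell carrying the number $p$ has the function
$$\Psi_p(y)=\tfrac38|y|+\tfrac14\big((1-p)\Phi_{k-1,0}(y)+p\,\Phi_{k-1,1}(y)\big).$$
It satisfies $\Psi_p(y)-\Psi_p(0)\ge|y|/4$.

Let $\mathbb E$ denote the average over these cells. By (9), $\Phi_{k,0}(0)=\mathbb E\Psi_p(0)$ and $\Phi_{k,1}(0)=\mathbb E\Psi_p(y_p)$, where $\Psi_p(y_p)-y_p$ equals a constant $z$. The Lipschitz bound gives $|\Psi_p(0)-z|\le\frac32|y_p|$. Since $p$ has median $\frac12$,
$$\eta_k\ge\tfrac14\mathbb E|y_p|\ge\tfrac16\mathbb E|\Psi_p(0)-z|\ge\tfrac1{24}\,\eta_{k-1}\,\mathbb E\big|p-\tfrac12\big|.$$
The Paley–Zygmund inequality gives $\mathbb P(|\Sigma|\ge j/2)\ge3/16$. Thus $\mathbb E|p-\frac12|\ge3/128$, and $\eta_k\ge\eta_{k-1}/1024$. ∎

Let $g$ be the partial Boolean function that maps the string of bits produced in step 2 to $\iota$. It is well defined when $M\ge Cj^4$. Indeed, this string determines the rewards of a level-1 pattern, and Lemmas 18 and 19, with $H$ large, then determine $\iota$. Write $\mathsf R_e$ for randomized query complexity with error $e$.

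**Lemma 20.** $\mathsf R_{1/3}(g)>\sqrt j/4$.

*Proof.* For each $\iota$, choose the assignments in steps 1 and 2 uniformly and independently in every cell. Fix $q\le\sqrt j/4$ positions of the string and an answer at each.

Fewer than $q$ cells have two or more children containing these positions. In every other relevant cell of step 1, the one relevant sign is uniform for both values of $\iota$. We can therefore couple the two distributions so that each relevant $\Sigma$ differs by at most $2q$. Each relevant $p$ then differs by at most $q/(2j)$.

The colours in step 2 do not depend on $\iota$. If the answers contradict those colour classes, they have probability zero under both distributions. Otherwise, their probability given the numbers $p$ is a product of at most $q$ factors, each of the form
$$\frac{pM-i}{M-i'}\quad\text{or}\quad\frac{(1-p)M-i}{M-i'},\qquad i,i'<q.$$
All numerators are at least $M/8$. The two probabilities thus differ by a factor of at most $(1+4q/j)^q\le e^{1/4}<2$.

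Summing over accepting leaves, the same ratio bounds the acceptance probabilities of any adaptive $q$-query algorithm. Error $1/3$ requires a ratio of at least two. ∎

**Theorem 21.** There are absolute constants $c,\epsilon_0>0$ such that, for all sufficiently large $H$ and all $\epsilon$ with $\exp(-(\log H)^{1/4})\le\epsilon\le\epsilon_0$, Problem 2 on $\mathcal M_2(1/8,1)$ requires at least $(\log H)^{c\log(1/\epsilon)}$ queries. This holds with two actions and known transitions.

*Proof.* Set
$$k=\lfloor\log_{1024}(1/(8\epsilon))\rfloor,\qquad j=\lfloor(\log H)^{1/6}\rfloor,\qquad N=k(j^2+2).$$
Let $M$ be the least multiple of $8j$ exceeding $C'N^2/\epsilon^2$, for a large constant $C'$. Then $\log L=3N\log M=O((\log H)^{5/6})$, so the error in Lemma 18 is at most $\epsilon$.

By Lemma 19, $\eta_k\ge8\epsilon$. An $\epsilon$-accurate value therefore determines the bit of a level-$k$ pattern. That bit is the $k$-fold composition $g^{(k)}$ applied to the level-0 bits, with identical copies identified. Each query reveals at most one of these bits.

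Gavinsky, Lee, Santha and Sanyal [19, Corollary 1] prove that, for every relation $f$ on $n$ bits and every partial Boolean function $g$,
$$\mathsf R_{1/3}(f\circ g^n)=\Omega\Big(\mathsf R_{4/9}(f)\sqrt{\mathsf R_{1/3}(g)}\Big).$$
For a partial Boolean function $f$, majority voting gives $\mathsf R_{4/9}(f)=\Omega(\mathsf R_{1/3}(f))$. Iterating and applying Lemma 20 yields
$$\mathsf R_{1/3}(g^{(k)})\ge(c'j^{1/4})^k\ge(\log H)^{c\log(1/\epsilon)}.\qquad∎$$

## 8 Conclusion

For noisy lattice MDPs, the worst exponent of $H$ in the query cost of one value, over all constant noise levels, is $0$ for $d\le2$ and $d/2$ for $d\ge3$. Reading a sub-MDP is therefore essentially the best general method from dimension three onward. In the plane the cost is $(\log H)^{\Theta(\log(1/\epsilon))}$.

The results are asymptotic and their constants are large. The lower bounds concern value estimation. For $d\ge3$, we have not determined the exact exponent at a given noise level, or the exact exponent when only a simulator is available. The planar argument also uses nearest-neighbour moves, and its extension to longer steps remains open.
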